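# Sharp Derivative Bounds under Collision of Point Sources for an Elliptic Optimal Control Problem with Exponential Nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be the control-to-state mapping of $-\Delta y+e^y-1=f_0+\sum_i u_i\delta_{x_i}$ in a bounded planar Lipschitz domain, with zero Dirichlet data, $f_0\in L^p$, $p>1$, and $u_i<4\pi$. We determine how large the derivatives of $S$ can become when sources approach each other. For points in a fixed interior disc with mutual distances at least $\rho$, and masses at most $b\in[3\pi,4\pi)$, the worst-case $L^q$-norm ($1\le q<\infty$) of the $k$-th derivative, $k\ge2$, has exact order $|\ln\rho|^{k-1}$. For nonnegative masses it has exact order $|\ln\rho|^{k-2}$, so the second derivative stays bounded. Over all nonnegative sources, the largest absolute value of the second derivative in the direction $\delta_a$ is pointwise comparable to $G(\cdot,a)\big(G(\cdot,a)+1/d(a)\big)$, where $G$ is the Green function and $d$ is the distance to the boundary. For nonnegative controls, a uniform exterior disc condition and a target in $L^q$, $q>2$, it follows that the adjoint state is Lipschitz in the control, uniformly in the number and positions of the sources at bounded total mass.

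**AMS classification:** 49K20, 35J61, 35J25, 35B45, 35R06.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded domain with Lipschitz boundary $\Gamma$, and let $x_1,x_2,\dots$ be distinct points of $\Omega$. We study the problem

$$
\min_{u\in\ell^1}\ J(u):=\frac12\|S(u)-y_d\|_{L^2(\Omega)}^2+\frac\nu2\sum_i u_i^2\quad\text{subject to }\alpha\le u\le\beta, \tag{P}
$$

in which $y=S(u)$ solves

$$
-\Delta y+(e^y-1)=f_0+\sum_i u_i\delta_{x_i}\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Here $f_0\in L^p(\Omega)$ with $p>1$, $y_d\in L^2(\Omega)$, $\nu\ge0$, and $\alpha,\beta\in\ell^1$ satisfy $\alpha_i\le\beta_i<4\pi$. The number $4\pi$ is the largest point mass for which (1.1) is solvable [17, 3].

For nonlinearities of polynomial growth, second-order analysis with measure controls was developed by Casas and Kunisch [6] and by Otárola [15]. Nhu [12] treated (1.1) with finitely many sources and proved that $S$ is continuously differentiable below the mass $4\pi$. Nhu, Son, Sang and Duy [13] introduced (P) and obtained necessary conditions of first and second order. Their analysis uses the separation radii

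$$
\rho_i:=\min\Big\{\tfrac12\inf_{j\ne i}|x_i-x_j|,\ \operatorname{dist}(x_i,\Gamma)\Big\}
$$

and an $L^q$-bound for $e^y$ that is exponential in $\sum_i\beta_i^+\ln(1/\rho_i)$. The bounds of [12, 13] thus degenerate like negative powers of the separation.

For $f_0=-1$, the metric $e^y|dx|^2$ has constant negative curvature and cone angle $2\pi-u_i/2$ at $x_i$. The dependence of such metrics on the angles, at distinct points, is studied in [10, 16]. Mazzeo and Zhu [11] describe the coalescence of a fixed finite number of cone points when the merged angle is positive, that is, when each cluster has mass below $4\pi$. Obitsu and Wolpert [14] expand hyperbolic metrics with a pinching geodesic in inverse powers of a logarithm. We know of no sharp bounds for derivatives with respect to the masses that hold uniformly over all configurations.

We ask **how the derivatives of $S$ actually depend on the separation of the sources.** The answer has three parts.

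1. Theorem 4.1 bounds all derivatives of order $k\ge2$ pointwise, at every finite signed measure whose atoms are below $4\pi$. The constants do not depend on the measure, not even on its total variation.

2. For $\rho$-separated points in an interior disc and masses at most $b\in[3\pi,4\pi)$, the $k$-th derivative grows in the worst case exactly like $|\ln\rho|^{k-1}$. For nonnegative masses it grows exactly like $|\ln\rho|^{k-2}$ (Theorem 4.3). One arbitrarily weak negative source is enough to produce the extra logarithm.

3. For nonnegative sources, the only obstruction to a uniform $L^q$-bound on the second derivative is the boundary. Theorem 4.2 gives, for $x\neq a$,
$$
\sup_{\mu\ge0}\big|S''(\mu)\delta_a^2(x)\big|\asymp G(x,a)\Big(G(x,a)+\frac1{\operatorname{dist}(a,\Gamma)}\Big),
$$
where $\mu$ ranges over measures with atoms below $4\pi$.

Theorem 5.1 applies these bounds to (P) when $\alpha\ge0$, $\Omega$ satisfies a uniform exterior disc condition, and $y_d\in L^q(\Omega)$ with $q>2$. With $n$ free sources, it gives a threshold for $\nu$, linear in $n$ and independent of the points, above which (P) is strongly convex. Uniqueness criteria for distributed controls can be found in [1].

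The proof rests on a dichotomy at each point $a$. Discs around $a$ that carry noticeably less mass than $4\pi$ have small area in the metric $e^y|dx|^2$. This follows from Alexandrov's isoperimetric inequality, used as in Bandle [2]. On the larger scales, nonnegative sources force the metric to dominate a thin hyperbolic cone, which screens $a$ in the linearized equation. The quadratic barrier expressing this screening is modelled on the leading term of the Eisenstein series in [14].

Section 2 fixes the notation. Section 3 estimates the linearized equation, Section 4 treats the derivatives of $S$, and Section 5 concerns (P). The appendices contain the area estimate and the classical inequalities that we quote.

## 2. Notation and standing assumptions

**Notation.** We put $D:=\operatorname{diam}\Omega$, $d(a):=\operatorname{dist}(a,\Gamma)$ and $f:=1+f_0$. The space $\mathcal M$ of finite signed Borel measures on $\Omega$ carries the total variation norm $\|\cdot\|$, and $u\in\ell^1$ is identified with $\sum_iu_i\delta_{x_i}$. Let

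$$
\mathcal M_*:=\{\mu\in\mathcal M:\ \mu(\{a\})<4\pi\text{ for all }a\in\Omega\},\qquad \mathcal M_*^+:=\{\mu\in\mathcal M_*:\ \mu\ge0\}.
$$

We write $G$ for the Dirichlet Green function of $-\Delta$ and for the associated integral operator. The state $y=S(\mu)$ is defined by $e^y\in L^1(\Omega)$ and $y=G[\mu+f-e^y]$. Unless stated otherwise, constants $c,C>0$ depend only on $\Omega$ and $f_0$.

**Assumptions.**

- **(A1)** $\Omega\subset\mathbb R^2$ is a bounded Lipschitz domain and $f_0\in L^p(\Omega)$ for some $p>1$.
- **(A2)** $\Omega$ satisfies a uniform exterior disc condition, $y_d\in L^q(\Omega)$ for some $q\in(2,\infty)$, and $\alpha,\beta\in\ell^1$ satisfy $0\le\alpha_i\le\beta_i<4\pi$.

Assumption (A1) is always in force, while (A2) is needed only in Theorem 5.1. The points $x_i$ may accumulate anywhere.

Once a point $a\in\Omega$ is fixed, we abbreviate

$$
d:=d(a),\quad r:=|x-a|,\quad t:=\ln(d/r),\quad B_\tau:=B(a,de^{-\tau}),\quad g:=2\pi G(\cdot,a).
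$$

On functions of $t$ alone, $r^2\Delta=\partial_t^2$. There is $C_G\ge1$ such that

$$
t^+\le g\le t^++C_G,\qquad g\le\ln(D/r). \tag{2.1}
$$

Indeed, the uniform exterior cone condition bounds $g$ on the circle $r=d/2$, and the rest follows from the maximum principle. The logarithmic potential $\psi$ of $f1_\Omega$ satisfies, for some $K>0$ and $\gamma\in(0,1)$,

$$
-\Delta\psi=f\ \text{ in }\Omega,\qquad|\psi(x)-\psi(x')|\le K|x-x'|^\gamma\ \text{ on }\overline\Omega. \tag{2.2}
$$

By *comparison* we mean the following consequence of Kato's inequality. Suppose that $\Delta w\ge H\in L^1_{\rm loc}$ in an open set $O\subset\Omega$, that $H\ge0$ on $\{w>0\}$, and that $\limsup w\le0$ at $\partial O$. Then $w\le0$.

The next quantity takes the place of the separation radii.

**Definition 2.1.** The *concentration depth* of $\mu\in\mathcal M_*$ at $a\in\Omega$ is

$$
T_\mu(a):=\min\big\{\tau\ge1:\ \mu^+(B_\tau)\le4\pi(1-1/\tau)\big\}.
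$$

The following qualitative facts are standard consequences of the argument of Brezis and Merle [4].

**Proposition 2.1.** *The set $\mathcal M_*$ is open. For $\mu\in\mathcal M_*$, the function $T_\mu$ is bounded and lower semicontinuous, $S(\mu)$ exists and is unique, and $e^{S(\mu)}\in L^{q_0}(\Omega)$ for some $q_0>1$. The mapping $\mu\mapsto S(\mu)-G\mu$ is real analytic from $\mathcal M_*$ into $C_0(\Omega)$.*

*Proof.* By compactness there are $\varrho>0$ and $b<4\pi$ with $\mu^+(B(x,2\varrho))\le b$ for all $x$. Hence $\mathcal M_*$ is open and $T_\mu$ is bounded. Since the discs $B_\tau$ are open, the minimum defining $T_\mu$ is attained and the sets $\{T_\mu\le\tau\}$ are closed in $\Omega$.

Jensen's inequality on each $B(x,\varrho)$ gives $e^{G\mu}\in L^{q_0}(\Omega)$ whenever $q_0b<4\pi$. The state equation is then equivalent to the monotone problem $-\Delta v+e^{G\mu}e^v=f$ for $v=y-G\mu\in H^1_0(\Omega)\cap C_0(\Omega)$, which is uniquely solvable.

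By (2.1), $\|Gh\|_{L^q}\le Cq\|h\|$ for $q\ge1$. Thus, for each finite $q$, the series for $e^{Gh}$ converges in $L^q(\Omega)$ when $\|h\|$ is small. Consequently,

$$
(h,v)\mapsto v+G[e^{G\mu}e^{Gh}e^v-f]\in C_0(\Omega)
$$

is analytic for small $h$. Its derivative in $v$ is an injective compact perturbation of the identity, so the analytic implicit function theorem applies. ∎

For $V:=e^{S(\mu)}$, let $G_V$ be the Green function of $-\Delta+V$, and put

$$
R[\phi](x):=\int_\Omega G_V(x,x')V(x')\phi(x')\,dx'.
$$

The maximum principle gives $0\le G_V\le G$ and $R[1]\le1$. Differentiating the state equation yields

$$
z_h:=S'(\mu)h=G_Vh=Gh-R[Gh],\qquad S''(\mu)h^2=-R[z_h^2]\le0. \tag{2.3}
$$

We write $z_a:=z_{\delta_a}$ and $V(A):=\int_AV\,dx$.

## 3. Exponential estimates for the linearized state equation

In this section $\mu\in\mathcal M_*$ and $a\in\Omega$ are fixed, and $T:=T_\mu(a)$. We first treat the scales below the concentration depth. By Hölder's inequality there is $t_0\ge1$, independent of $a$, such that $\int_{B_\tau}|f|\le2\pi/\tau$ for $\tau\ge t_0$. Put

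$$
\hat T:=\max\{T,t_0\},\qquad\eta:=1/(4t_0).
$$

**Lemma 3.1.** *For $x\in\overline B_{\hat T+1}$ and $s\ge3\hat T$,*

$$
V\big(B(x,de^{-s})\big)\le C\hat T^{-1}e^{-s/\hat T}. \tag{3.1}
$$

*Moreover, in all of $\Omega$,*

$$
R[1_{\{g>\tau\}}]\le Ce^{-2\eta\tau/T}\quad(\tau>0), \tag{3.2}
$$

$$
2\pi z_a\ge g-C_1T. \tag{3.3}
$$

*Proof.* The disc $B(x,de^{-\hat T-1})$ lies in $B_{\hat T}$, whose mass with respect to $\mu^++|f|\,dx$ is at most $4\pi(1-\frac1{2\hat T})$. Lemma A.1 therefore bounds the left side of (3.1) by

$$
4\pi\hat T^{-1}\big(e^{(s-\hat T-1)/\hat T}-1\big)^{-1}.
$$

The exponent is at least $s/\hat T-2\ge1$, and (3.1) follows.

Let $\tau\ge3\hat T$ and $x\in\overline B_\tau$. Since $d(x)\le2d$, estimate (2.1) with pole $x$ gives

$$
2\pi G(x,x')\le C_G+1+\tau+\ln^+\frac{de^{-\tau}}{|x-x'|}.
$$

Together with (3.1), this implies

$$
2\pi G[V1_{B_\tau}](x)\le(C_G+1+\tau)V(B_\tau)+\int_\tau^\infty V\big(B(x,de^{-s})\big)\,ds\le Ce^{-\tau/(2\hat T)}.
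$$

This potential is harmonic outside $\overline B_\tau$ and vanishes on $\Gamma$, so the bound holds throughout $\Omega$. Now $\{g>\tau+C_G\}\subset B_\tau$ and $\hat T\le t_0T$. This proves (3.2) for levels above $3\hat T+C_G$. For the other levels it follows from $R[1]\le1$.

Finally, $g-2\pi z_a=R[g]=\int_0^\infty R[1_{\{g>\tau\}}]\,d\tau$, which gives (3.3). ∎

For the larger scales we need a lower bound on $V$. This is the step that uses the sign of $\mu$.

**Lemma 3.2.** *There is $C_2\ge\max\{1,2C_GD\}$ with the following property. Put $s_0:=C_2/d$ and $s:=t+s_0+1$. If $\mu\ge0$ and $T\ge2(s_0+1)$, then*

$$
r^2V\ge\frac2{s^2}\Big(1-\frac sT\Big)\qquad\text{a.e. on }\{0<t\le T/2\}. \tag{3.4}
$$

*Proof.* Note that $s_0\ge2C_G\ge2$. Put $\epsilon:=1/T$. By minimality of $T$, we have $\mu(\overline B_T)\ge4\pi(1-\epsilon)$. Hence $\mu\ge4\pi(1-\epsilon)\varpi$ for a probability measure $\varpi$ on $\overline B_T$.

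For $b\in\overline B_T$ and $x\in\overline B_0$, define $r_b:=|x-b|$, $s_b:=s_0+\ln(d/r_b)\ge s_0/2$, and

$$
Y_b:=\ln\frac{2\epsilon^2}{r_b^2\sinh^2(\epsilon s_b)},\qquad\theta_b:=\psi-\psi(b)+Kr_b^\gamma.
$$

Then

$$
-\Delta Y_b+e^{Y_b}=4\pi(1-\epsilon)\delta_b,\qquad e^{Y_b}\le\frac8{r_b^2s_0^2},\qquad0\le\theta_b\le2Kr_b^\gamma.
$$

Therefore $y_b:=Y_b+\theta_b$ satisfies

$$
-\Delta y_b+e^{y_b}-f-4\pi(1-\epsilon)\delta_b
=e^{Y_b}(e^{\theta_b}-1)-K\gamma^2r_b^{\gamma-2}
\le Kr_b^{\gamma-2}\Big(\frac{16e^{2KD^\gamma}}{s_0^2}-\gamma^2\Big).
$$

On $\partial B_0$ we have $r_b\ge d/2$, and so $y_b\le\ln(32/C_2^2)+2KD^\gamma$ there. Since $s_0\ge C_2/D$, we can fix $C_2$ so large that the last bracket is negative and $y_b\le\min_{\overline\Omega}S(0)$ on $\partial B_0$.

By Jensen's inequality, $\int y_b\,d\varpi(b)$ is a subsolution of the state equation in $B_0$. Since $S(\mu)\ge S(0)$, comparison gives

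$$
S(\mu)\ge\int y_b\,d\varpi(b)\ge\int Y_b\,d\varpi(b)\quad\text{in }B_0.
$$

If $0<t\le T/2$, then $|b-a|\le re^{-T/2}\le\epsilon r$. Hence $r/e\le r_b\le(1+\epsilon)r$ and $s_b\le s$. Using $\xi^2/\sinh^2\xi\ge1-\xi^2/3$ and $3\le s\le T$, we find

$$
r^2e^{Y_b}\ge\frac2{s^2}(1-2\epsilon)\Big(1-\frac{\epsilon^2s^2}3\Big)\ge\frac2{s^2}(1-\epsilon s).
$$

This bound is independent of $b$, and (3.4) follows. ∎

Define

$$
\kappa=\kappa_\mu(a):=\begin{cases}1/d(a)&\text{if }\mu\ge0,\\ \infty&\text{otherwise,}\end{cases}
\qquad\Phi(\tau):=\tau\min\Big\{1,\frac{\tau+\kappa}T\Big\}.
$$

The function $\Phi$ is an increasing bijection of $(0,\infty)$ with $\Phi(\tau)\le\tau$.

**Lemma 3.3.** *Let $\tau>0$. Suppose that $w\ge0$ is continuous on $\overline\Omega\setminus\{a\}$, vanishes on $\Gamma$, and solves $\Delta w=Vw$ in $\{g<\tau\}$. Then*

$$
w\le C\,\frac{\Phi(g)}{\Phi(\tau)}\max_{\{g=\tau\}}w\qquad\text{on }\{g\le\tau\}.
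$$

*Proof.* Put $M(\sigma):=\max_{\{g=\sigma\}}w$. We show that

$$
\frac{M(\sigma)}{\Phi(\sigma)}\le C\frac{M(\sigma')}{\Phi(\sigma')}\qquad(0<\sigma<\sigma'\le\tau). \tag{3.5}
$$

Since $w$ is subharmonic, $w\le M(\sigma)g/\sigma$ on $\{g\le\sigma\}$ for every $\sigma\le\tau$. Thus $M(\sigma)/\sigma$ is nondecreasing, and (3.5) holds on any interval on which $\Phi(\sigma)/\sigma$ varies by a bounded factor.

If $\kappa=\infty$, or if $T<2(s_0+1)\le3C_2\kappa$, then $(0,\infty)$ is such an interval. Otherwise Lemma 3.2 applies, and $(0,s_0]$ and $[T/2,\infty)$ are such intervals. It remains to treat $s_0\le\sigma<\sigma'\le T/2$, where $\sigma^2/T\le\Phi(\sigma)\le2\sigma^2/T$.

On $O:=B_0\cap\{g<\sigma'\}$ we have $0<t<T/2$. By (3.4), the function $\Psi:=s^2e^{-s/T}$ satisfies

$$
r^2\Delta\Psi=\Big(\frac2{s^2}-\frac4{sT}+\frac1{T^2}\Big)\Psi\le r^2V\Psi\quad\text{in }O.
$$

On $\{g=\sigma'\}$ we have $\sigma'\le s\le T$, so $\Psi\ge\sigma'^2/e$. On $\partial B_0$ we have $g\le C_G\le\sigma/2$, so $w\le M(\sigma)/2$. Comparison gives

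$$
w\le e\,M(\sigma')\,\Psi/\sigma'^2+M(\sigma)/2\quad\text{in }O.
$$

The level set $\{g=\sigma\}$ lies in $O$, and $s\le3\sigma$ on it. Hence $M(\sigma)\le18e\,(\sigma/\sigma')^2M(\sigma')$, which completes the proof of (3.5). ∎

The two ranges of scales now combine into one estimate.

**Proposition 3.1.** *The weight $\omega_a:=\Phi(g)/T$ satisfies*

$$
z_a\le CT\omega_a,\qquad R\big[\omega_a^2e^{\eta\omega_a}\big]\le C\min\{1,\omega_a\}. \tag{3.6}
$$

*Proof.* On $\{g\ge T\}$ we have $2\pi z_a\le g=\Phi(g)$. On $\{g\le T\}$, the first bound follows from Lemma 3.3 with $\tau=T$.

For the second bound, apply Lemma 3.3 and (3.2) to $w=R[1_{\{g>\tau\}}]$. With $\lambda:=\Phi(\tau)/T\le\tau/T$, we obtain

$$
R[1_{\{\omega_a>\lambda\}}]\le Ce^{-2\eta\lambda}\min\{1,\omega_a/\lambda\}\qquad(\lambda>0).
$$

Multiply by $(2\lambda+\eta\lambda^2)e^{\eta\lambda}$ and integrate over $(0,\infty)$. ∎

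## 4. Derivatives of the control-to-state mapping

We first deduce upper bounds of every order from Proposition 3.1. We then prove that their dependence on the boundary and on the separation is sharp.

### 4.1. Upper bounds of all orders

Put

$$
E_\mu(a,x):=G(x,a)\min\{T_\mu(a),\ G(x,a)+\kappa_\mu(a)\}.
$$

**Theorem 4.1.** *There is $C=C(\Omega,f_0)$ such that, for all $\mu\in\mathcal M_*$, $h\in\mathcal M$, $k\ge2$ and $x\in\Omega$,*

$$
\big|S^{(k)}(\mu)h^k(x)\big|\le C^kk!\,\Big(\int_\Omega T_\mu\,d|h|\Big)^{k-2}\Big(\int_\Omega E_\mu(a,x)^{1/2}\,d|h|(a)\Big)^2. \tag{4.1}
$$

*Proof.* By homogeneity, we may assume that $\varpi:=T_\mu|h|$ is a probability measure. Define

$$
P:=\int\omega_a\,d\varpi(a),\qquad Q:=\Big(\int\min\{1,\omega_a\}^{1/2}\,d\varpi(a)\Big)^2.
$$

Then $0<Q\le\min\{1,P\}$. Jensen's inequality gives $Pe^{\eta P/2}\le\int\omega_ae^{\eta\omega_a/2}\,d\varpi$. We apply Minkowski's inequality in $L^2$ of the measure $G_V(x,\cdot)V\,dx'$ and use (3.6). This yields constants $C_3,C_4\ge1$ with

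$$
|z_h|+Q\le C_3P,\qquad R[P^2e^{\eta P}]\le C_4Q. \tag{4.2}
$$

Let $\delta:=\min\{\eta/C_3,\,1/(2C_3^2C_4)\}$ and $N(w):=e^w-1-w$. For $\zeta\in\mathbb C$ with $|\zeta|<\delta$, consider the equation

$$
\xi=-R[N(\zeta z_h+\xi)] \tag{4.3}
$$

on the set of complex Borel functions with $|\xi|\le\delta Q$. This set is complete for the norm $\sup|\xi|/Q$, and on it $|\zeta z_h+\xi|\le\delta C_3P\le\eta P$.

Since $|N(w)|\le|w|^2e^{|w|}$, the right side of (4.3) is bounded in modulus by $\delta^2C_3^2C_4Q\le\delta Q$. Since $|N'(w)|\le|w|e^{|w|}$ and $Q\le P$, its Lipschitz constant in $\xi$ is at most $\delta C_3C_4\le1/2$. Hence (4.3) has a unique solution $\xi_\zeta$ in this set.

For each $x$, the iterates starting from $0$ are holomorphic in $\zeta$, by dominated convergence, and they converge uniformly. Thus $\zeta\mapsto\xi_\zeta(x)$ is holomorphic and bounded by $\delta Q(x)$.

For small real $\zeta$, the function $VN(\zeta z_h+\xi_\zeta)$ belongs to some $L^q(\Omega)$ with $q>1$, because $|z_h|\le G|h|$ and $\xi_\zeta$ is bounded. Then $\xi_\zeta\in C_0(\Omega)$, and (4.3) says that $W:=\zeta z_h+\xi_\zeta$ solves

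$$
-\Delta W+V(e^W-1)=\zeta h.
$$

By uniqueness, $S(\mu+\zeta h)=S(\mu)+\zeta z_h+\xi_\zeta$. Cauchy's estimate now gives $|S^{(k)}(\mu)h^k|\le k!\,\delta^{1-k}Q$ for $k\ge2$. Finally,

$$
T_\mu(a)^2\omega_a=g\min\{T,g+\kappa\}\le4\pi^2E_\mu(a,\cdot),
$$

and (4.1) follows. ∎

In terms of the radii of [13], the theorem reads as follows.

**Corollary 4.1.** *Assume that all $\rho_i>0$, that $u,h\in\ell^1$, and that $u_i\le b$ for some $b\in[0,4\pi)$. Put $|h|_\rho:=\sum_i|h_i|\ln(eD/\rho_i)$. For $k\ge2$ and $1\le q<\infty$, with $C=C(\Omega,f_0,b,q)$,*

$$
\|S^{(k)}(u)h^k\|_{L^q}\le C^kk!\,|h|_\rho^{k-1}\|h\|_{\ell^1}.
$$

*If also $u\ge0$, then*

$$
\|S^{(k)}(u)h^k\|_{L^q}\le C^kk!\,|h|_\rho^{k-2}\|h\|_{\ell^1}\sum_i\frac{|h_i|}{d(x_i)}.
$$

*Proof.* The disc $B(x_i,\rho_i)$ contains no other source, so

$$
T_u(x_i)\le\max\Big\{\ln\frac{d(x_i)}{\rho_i},\ \frac{4\pi}{4\pi-b}\Big\}.
$$

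By the Cauchy–Schwarz inequality, the last factor in (4.1) is at most $\|h\|_{\ell^1}\sum_i|h_i|E_u(x_i,x)$. By (2.1), the $L^q$-norm of $E_u(x_i,\cdot)$ is at most $CT_u(x_i)$, and it is at most $C/d(x_i)$ when $u\ge0$. ∎

### 4.2. The second derivative for nonnegative sources

Up to a constant, no nonnegative configuration has a larger second derivative in the direction $\delta_a$ than the worst single source at $a$.

**Theorem 4.2.** *Let $E(a,x):=G(x,a)\big(G(x,a)+1/d(a)\big)$. For all distinct $a,x\in\Omega$,*

$$
cE(a,x)\le\sup_{0\le m<4\pi}\big|S''(m\delta_a)\delta_a^2(x)\big|\le\sup_{\mu\in\mathcal M_*^+}\big|S''(\mu)\delta_a^2(x)\big|\le CE(a,x).
$$

*Proof.* The last inequality is contained in Theorem 4.1. Denote the first supremum by $\Sigma$.

For $0<\epsilon\le1$, let $z^\epsilon$ be the function $z_a$ belonging to $\mu=4\pi(1-\epsilon)\delta_a$. Here $T=1/\epsilon$, so (3.6) gives $z^\epsilon\le C\epsilon g(g+1/d)$, which tends to $0$ with $\epsilon$. Since $S''\le0$, it follows that

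$$
z^\epsilon(x)=\int_{4\pi(1-\epsilon)}^{4\pi}\big|S''(m\delta_a)\delta_a^2(x)\big|\,dm\le4\pi\epsilon\,\Sigma. \tag{4.4}
$$

First choose $\epsilon=d/D$. From $S(\mu)\le G[\mu+f]$ we get $V\le C(1+e^{(2-2\epsilon)t}1_{B_0})$. The means of the superharmonic function $G(x,\cdot)$ over circles in $B_0$ centred at $a$ are at most $G(x,a)$. Hence, by (B.1) and (2.1),

$$
\int_\Omega G(x,\cdot)\,V\,G(\cdot,a)\le CG(x,a)\Big(1+d^2\int_0^\infty(t+C_G)e^{-2\epsilon t}\,dt\Big)\le CG(x,a).
$$

Now (B.2) implies

$$
z^{d/D}\ge cG(\cdot,a), \tag{4.5}
$$

and so $\Sigma\ge cG(x,a)/d$. This proves the lower bound when $g(x)\le2C_1$.

If $g(x)>2C_1$, we also use $\epsilon=2C_1/g(x)$. Then (3.3) gives $2\pi z^\epsilon(x)\ge g(x)/2$, and (4.4) yields $\Sigma\ge c\,g(x)^2$. Adding the two lower bounds finishes the proof. ∎

**Corollary 4.2.** *For $1\le q<\infty$, the estimate*

$$
\|S''(\mu)h^2\|_{L^q}\le C_q\|h\|^2\qquad(\mu\in\mathcal M_*^+,\ h\in\mathcal M) \tag{4.6}
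$$

*holds if and only if $\sup_a\|G(\cdot,a)\|_{L^q}/d(a)<\infty$. In particular:*

1. *it holds for all $q<2$ under a uniform exterior disc condition;*
2. *it fails for $q=2$ in every domain satisfying (A1);*
3. *it fails for $q=1$ in every polygon with a reentrant corner.*

*When (4.6) fails, it already fails among the pairs $\mu=m\delta_a$, $h=\delta_a$.*

*Proof.* Sufficiency follows from (4.1) and the Cauchy–Schwarz inequality. Necessity, and the last assertion, follow from (4.5), the identity in (4.4), and Minkowski's inequality.

For (1), take an exterior disc of the uniform radius $\varrho$ that touches $\Gamma$ at a point nearest to $a$. Comparison with the Green function of its complement gives

$$
g\le\ln(1+d/\varrho)+\ln(1+2d/r)\le d\,(1/\varrho+2/r).
$$

For (2), take a disc $B\subset\Omega$ that touches $\Gamma$, and let $a$ tend radially to the point of contact. We have $G\ge G_B$ in $B$, and $G_B(\cdot,a)/d(a)$ converges to the Poisson kernel of $B$. That kernel is not in $L^2(B)$, so Fatou's lemma applies.

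For (3), note that $\|G(\cdot,a)\|_{L^1}$ is the torsion function of $\Omega$ at $a$. Near a corner of angle $\vartheta>\pi$, it is at least $c\,d(a)^{\pi/\vartheta}$ along the bisector. ∎

**Remark 4.1.** Let $\Omega$ be smooth and $f_0=0$. For any finite $\mu\ge0$, the states belonging to mollifications of $\mu$ converge in $L^1(\Omega)$ to the reduced solution $S^*(\mu)$ [3, Thm. 4.11]. Its source is $\mu$ with the atoms truncated at $4\pi$ [17, 3]. Applying (4.6) to the mollified measures and using Fatou's lemma gives, for $1\le q<2$,

$$
\|S^*(\mu+h)-2S^*(\mu)+S^*(\mu-h)\|_{L^q}\le C_q\|h\|^2\qquad\text{whenever }\mu\pm h\ge0.
$$

The truncation of the atoms itself satisfies no such second-order estimate.

### 4.3. Colliding sources

Fix a closed disc $Z\subset\Omega$, a bound $b\in[3\pi,4\pi)$, and $q\in[1,\infty)$. Let $\mathcal S_k(\rho)$ be the supremum of $\|S^{(k)}(u)h^k\|_{L^q}$ over

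- all finite sets $\{x_i\}\subset Z$ with mutual distances at least $\rho$,
- all $u$ with $u_i\le b$, and
- all $h$ with $\|h\|_{\ell^1}\le1$.

Define $\mathcal S_k^+(\rho)$ in the same way, with the additional restriction $u\ge0$.

**Theorem 4.3.** *For each $k\ge2$, as $\rho\to0$,*

$$
\mathcal S_k^+(\rho)\asymp|\ln\rho|^{k-2},\qquad\mathcal S_k(\rho)\asymp|\ln\rho|^{k-1}.
$$

*The first order is attained with two sources. For each fixed $\theta\in(0,\frac12]$, the second is attained with two positive sources and one source of mass $-6\pi\theta$.*

*Proof.* Corollary 4.1 gives the upper bounds. In the rest of the proof, constants may also depend on $Z$, $k$ and $\theta$.

Identify $\mathbb R^2$ with $\mathbb C$, let $a=0$ be the centre of $Z$, and write $\rho=de^{-\Lambda}$. We use families $\mu_m=m\delta_0+\chi$ with $m\in I:=[\pi,3\pi]$, and put

$$
\phi(m):=\int_\Omega S'(\mu_m)\delta_0\,dx,\qquad\text{so that}\qquad\phi^{(k-1)}(m)=\int_\Omega S^{(k)}(\mu_m)\delta_0^k\,dx.
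$$

It suffices to bound $\max_I|\phi^{(k-1)}|$ from below.

*Case I: nonnegative sources.* Take $\chi=2\pi\delta_\rho$. Theorem 4.2 gives $|\phi'|\le C$. For $m\ge2\pi$ the concentration depth at $0$ is at least $\Lambda$, so (3.6) gives

$$
0\le\phi(m)\le C_5/\Lambda\qquad(2\pi\le m\le3\pi). \tag{4.7}
$$

We claim that there are $n,T_0,c_0>0$, independent of $\Lambda$, such that

$$
\phi(2\pi-4\pi/T)\ge c_0/T\qquad\text{whenever }T_0\le T\le\Lambda/(n+3). \tag{4.8}
$$

Take $T_0\ge\max\{4,t_0\}$, $n\ge3$ and $m=2\pi-4\pi/T$. Then $T$ is the concentration depth at $0$, and $\hat T=T$. On $\{0<t<\Lambda\}$, the function $\tilde y:=S(\mu_m)-\psi+\psi(0)$ solves

$$
\Delta\tilde y=e^{\psi-\psi(0)}e^{\tilde y}.
$$

In particular, $e^{\tilde y}$ is subharmonic there and comparable to $V$. The mean value inequality gives

$$
r^2e^{\tilde y}\le CV(B_{\tau-1}\setminus B_{\tau+1})\quad\text{on }\partial B_\tau,\qquad1\le\tau\le\Lambda-1.
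$$

Average the right side over $\tau\in[nT+1,(n+1)T+1]$ and use (3.1). This produces $\tau\in[nT,(n+2)T]$ with $r^2e^{\tilde y}\le Ce^{-n}T^{-2}$ on $\partial B_\tau$. Fix $n\ge2C_1$ so large that $Ce^{-n}(n+2)^2\le2$. Recalling (3.3), we have

$$
r^2e^{\tilde y}\le2/\tau^2\quad\text{and}\quad2\pi z_a\ge\tau/2\qquad\text{on }\partial B_\tau. \tag{4.9}
$$

By (2.2), $|\psi-\psi(0)|\le K_1t^{-1/2}$ in $B_0$ for some $K_1$. The function $\bar y:=\ln\frac2{r^2t^2}+2K_1t^{-1/2}$ tends to $+\infty$ as $t\to0$, and

$$
r^2\Delta\bar y=2t^{-2}+\tfrac32K_1t^{-5/2}\le2t^{-2}e^{K_1t^{-1/2}}\le r^2e^{\psi-\psi(0)}e^{\bar y}.
$$

Comparison and (4.9) give $\tilde y\le\bar y$ on $\{0<t<\tau\}$. Hence, for some $K_2\ge1$,

$$
r^2V\le2t^{-2}+K_2t^{-5/2}\qquad(1\le t\le\tau).
$$

Increase $T_0$ so that $T_0\ge K_2^2+1$. On $\{K_2^2<t<\tau\}$, the function $\Theta:=t^2-K_2t^{3/2}$ is positive and satisfies

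$$
r^2\Delta\Theta=2-\tfrac34K_2t^{-1/2}\ge2-K_2t^{-1/2}\ge r^2V\Theta.
$$

It vanishes at $t=K_2^2$. Comparison and (4.9) therefore yield $4\pi\tau z_a\ge\Theta$ on this annulus. Integration over $\{K_2^2<t<K_2^2+1\}$ proves (4.8).

Now fix $n'\ge\max\{n+3,\,2C_5/c_0\}$ and take $T=\Lambda/n'$, with $\Lambda$ large. By (4.7) and (4.8), $\phi$ drops by at least $c_0/(2T)$ on $[2\pi-4\pi/T,\,2\pi]$. Thus

$$
|\phi'(m_1)|\ge2c_1:=c_0/(8\pi)
$$

at some point $m_1$ of this interval. This settles $k=2$.

By (4.7), there is also $m_2\in[2\pi,\,2\pi+C_5/(c_1\Lambda)]$ with $|\phi'(m_2)|\le c_1$. Since $|m_1-m_2|\le C/\Lambda$, we obtain $\max_I|\phi''|\ge c\Lambda$. For $k\ge3$, inequality (B.3) applied to the bounded function $\phi'$ gives $\max_I|\phi^{(k-1)}|\ge c\Lambda^{k-2}$.

*Case II: one negative source.* Put $m_0:=2\pi(1+\theta)\in I$ and

$$
\chi:=m_0\delta_\rho-6\pi\theta\,\delta_{-\sigma},\qquad\text{where }\sigma^{3\theta}=\rho^{2\theta}/\Lambda.
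$$

For small $\rho$ we have $\sigma\ge2\rho$, and all three points lie in $Z\cap B_1$. For $\mu:=\mu_{m_0}$,

$$
e^{G\mu}\asymp|x+\sigma|^{3\theta}\big(|x|\,|x-\rho|\big)^{-1-\theta}\quad\text{in }\Omega.
$$

Let $W(x):=\Lambda^{-1}\rho^{-2}W_0(x/\rho)$, where $W_0:=(|x|\,|x-1|)^{-1-\theta}\in L^1\cap L^{5/4}(\mathbb R^2)$. Distinguishing $|x|\ge2\sigma$ from $|x|<2\sigma$, we find

$$
e^{G\mu}\le C(|x|^{\theta-2}+W)\ \text{ in }\Omega,\qquad e^{G\mu}\ge cW\ \text{ in }B_\Lambda.
$$

Since $2\pi G(x,x')\le\ln(D/\rho)+\ln^+(\rho/|x-x'|)$, we have $GW\le C$. As $V\le Ce^{G\mu}$, it follows that $G[V]\le C$. Consequently $V=e^{G\mu+Gf-G[V]}\ge cW$ in $B_\Lambda$, and

$$
V(B_\Lambda)\ge c/\Lambda.
$$

Let $x,x'\in B_2$ be distinct. By (2.1), $G(x,x')\ge c\ln(2D/|x-x'|)\ge c$. Every point of $\Omega$ is at distance at least $|x-x'|/2$ from $x$ or from $x'$, so

$$
\min\{G(x,\cdot),G(\cdot,x')\}\le CG(x,x').
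$$

Together with $G[V]\le C$ and (B.2), this gives $G_V\ge cG$ on $B_2\times B_2$. In particular, $z_a\ge c\Lambda$ in $B_\Lambda$. By (2.3),

$$
|\phi'(m_0)|=\int_\Omega R[z_a^2]\,dx\ge c\Lambda^2V(B_\Lambda)\ge c\Lambda.
$$

Since $0\le\phi\le C$ on $I$, inequality (B.3) yields $\max_I|\phi^{(k-1)}|\ge c\Lambda^{k-1}$. ∎

## 5. Optimal control problem (P)

Let $U_{ad}:=\{u\in\ell^1:\alpha\le u\le\beta\}$ and $F(\mu):=\frac12\|S(\mu)-y_d\|_{L^2}^2$. The adjoint state $\varphi_u:=G_V[S(u)-y_d]$ satisfies $\varphi_u(a)=F'(u)\delta_a$. For $\nu>0$, the first-order conditions of [13] take the form

$$
u_i=\operatorname{Proj}_{[\alpha_i,\beta_i]}\big(-\varphi_u(x_i)/\nu\big)\qquad(i\ge1). \tag{5.1}
$$

We call the solutions of (5.1) *stationary*.

**Theorem 5.1.** *Assume (A2). There is $C=C(\Omega,f_0,q)$ such that, with*

$$
M:=C\big(1+\|\beta\|_{\ell^1}+\|y_d\|_{L^q}\big),
$$

*the following statements hold for every choice of the points $x_i$.*

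1. *For all $u,v\in U_{ad}$, $\ \|\varphi_u-\varphi_v\|_{L^\infty}\le M\|u-v\|_{\ell^1}$.*
2. *If $n\ge1$ and $\nu\ge2nM$, then any two stationary controls satisfy*
$$
\|u-v\|_{\ell^1}\le2\sum_{i>n}(\beta_i-\alpha_i).
$$
3. *If $\nu\ge2nM$ and $\alpha_i=\beta_i$ for $i>n$, then $J$ is strongly convex on $U_{ad}$, and its minimizer is the only stationary control.*

*Proof.* For $u\in U_{ad}$ we have $S(0)\le S(u)\le G[u+f]$, so $\|S(u)\|_{L^q}\le C(1+\|\beta\|_{\ell^1})$. The conjugate exponent $q'$ is below $2$. Corollary 4.2 therefore gives, for $h\in\mathcal M$,

$$
|F''(u)h^2|\le\|z_h\|_{L^2}^2+\|S(u)-y_d\|_{L^q}\|S''(u)h^2\|_{L^{q'}}\le\tfrac M2\|h\|^2.
$$

By polarization, the bilinear form $F''(u)$ has norm at most $M$. Integration along the segment from $v$ to $u$ proves (1).

For stationary $u,v$, use (5.1) and (1) for $i\le n$, and the box constraints for $i>n$. This gives

$$
\|u-v\|_{\ell^1}\le\frac{nM}\nu\|u-v\|_{\ell^1}+\sum_{i>n}(\beta_i-\alpha_i),
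$$

and (2) follows.

In case (3), each $h\in U_{ad}-U_{ad}$ satisfies $\|h\|_{\ell^1}^2\le n\|h\|_{\ell^2}^2$. Hence $J''(u)h^2\ge(\nu-nM/2)\|h\|_{\ell^2}^2$ on the compact convex set $U_{ad}$. ∎

**Proposition 5.1.** *Statement (1) of Theorem 5.1 is false in general if the condition $\alpha\ge0$ is dropped, if the exterior disc condition is dropped, or if $q=2$ is allowed.*

*Proof.* Statement (1) would bound $F''(u)\delta_{x_1}^2$ uniformly in the positions of the points, whenever $\alpha_1<\beta_1$. Its values for the targets $y_d$ and $0$ differ by $\int_\Omega y_d\,S''(u)\delta_{x_1}^2\,dx$, so this integral would be bounded as well.

For $y_d=1$, this contradicts Case II in the proof of Theorem 4.3 if signed controls are allowed. It contradicts Corollary 4.2(3) if reentrant corners are allowed. If the integral were bounded for every $y_d\in L^2(\Omega)$, the uniform boundedness principle would contradict Corollary 4.2(2). ∎

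## 6. Conclusions

For interior sources with masses at most $b\in[3\pi,4\pi)$, the worst-case derivatives of the control-to-state mapping grow only like powers of the logarithm of the separation. Nonnegativity lowers the exponent by exactly one. For nonnegative controls the second derivative is therefore insensitive to collisions, and its worst-case size is determined by the Green function and the distance to the boundary.

Our estimates are sharp up to multiplicative constants, which we have not determined. The best constant in Theorem 4.2 would give an explicit value for the convexity threshold in Theorem 5.1.

## Appendix A. An area estimate for the state equation

We use Alexandrov's inequality [5, §2.2]. If a smooth Riemannian metric on a closed disc has area $A$, boundary length $\ell$ and Gauss curvature $\mathcal K$, then for every real $k_0$,

$$
\ell^2\ge2\Big(2\pi-\int(\mathcal K-k_0)^+\,dA\Big)A-k_0A^2. \tag{A.1}
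$$

**Lemma A.1.** *Let $\mu\in\mathcal M_*$, $B(x,\varrho)\subset\Omega$ and $0<\epsilon\le1$. Assume that $(\mu^++|f|\,dx)(B(x,\varrho))\le4\pi(1-\epsilon)$. Then*

$$
\int_{B(x,\varrho e^{-s})}e^{S(\mu)}\le\frac{8\pi\epsilon}{e^{2\epsilon s}-1}\qquad(s>0).
$$

*Proof.* Fix $\varrho'<\varrho$, and let $y_n:=j_n*S(\mu)$ for standard mollifiers $j_n$. For large $n$, Jensen's inequality gives

$$
-\Delta y_n+e^{y_n}\le j_n*(\mu^++|f|)\quad\text{on }\overline B(x,\varrho').
$$

For the metric $e^{y_n}|dx|^2$ we have $(\mathcal K+\frac12)\,dA=\frac12(-\Delta y_n+e^{y_n})\,dx$. Hence $\int(\mathcal K+\frac12)^+dA\le2\pi(1-\epsilon)$ on this disc.

Let $A(\sigma)$ and $\ell(\sigma)$ be the area and boundary length of $B(x,\sigma)$ in this metric. The Cauchy–Schwarz inequality and (A.1) with $k_0=-\frac12$ give

$$
2\pi\sigma A'(\sigma)\ge\ell(\sigma)^2\ge4\pi\epsilon A+\tfrac12A^2.
$$

Thus $\sigma^{-2\epsilon}A/(A+8\pi\epsilon)$ is nondecreasing, and so $A/(A+8\pi\epsilon)\le(\sigma/\varrho')^{2\epsilon}$ for $\sigma<\varrho'$. Solve for $A$, let $n\to\infty$ using Fatou's lemma, and then let $\varrho'\to\varrho$. ∎

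## Appendix B. Some classical inequalities

The inequality of Cranston and McConnell [7] states that, with an absolute constant $C$,

$$
\int_\Omega G(x,\cdot)\,G(\cdot,x')\le C|\Omega|\,G(x,x'). \tag{B.1}
$$

For $0\le V\in L^q(\Omega)$, $q>1$, and $x\ne x'$, the perturbed Green function satisfies [9]

$$
G_V(x,x')\ge G(x,x')\exp\Big(-\frac1{G(x,x')}\int_\Omega G(x,\cdot)\,V\,G(\cdot,x')\Big). \tag{B.2}
$$

For a compact interval $I$, $j\ge1$ and $H\in C^j(I)$, the Landau–Kolmogorov inequality [8, Ch. 2, §5] reads

$$
\|H'\|_\infty\le C_{I,j}\Big(\|H\|_\infty+\|H\|_\infty^{1-1/j}\|H^{(j)}\|_\infty^{1/j}\Big). \tag{B.3}
$$

## References

1. A. Ahmad Ali, K. Deckelnick, M. Hinze. Global minima for semilinear optimal control problems. *Comput. Optim. Appl.* 65 (2016).
2. C. Bandle. *Isoperimetric Inequalities and Applications.* Pitman, 1980.
3. H. Brezis, M. Marcus, A. C. Ponce. Nonlinear elliptic equations with measures revisited. In *Mathematical Aspects of Nonlinear Dispersive Equations*, Ann. of Math. Stud. 163, 2007.
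4. H. Brezis, F. Merle. Uniform estimates and blow-up behavior for solutions of $-\Delta u=V(x)e^u$ in two dimensions. *Comm. Partial Differential Equations* 16 (1991).
5. Yu. D. Burago, V. A. Zalgaller. *Geometric Inequalities.* Springer, 1988.
6. E. Casas, K. Kunisch. Optimal control of semilinear elliptic equations in measure spaces. *SIAM J. Control Optim.* 52 (2014).
7. M. Cranston, T. R. McConnell. The lifetime of conditioned Brownian motion. *Z. Wahrsch. Verw. Gebiete* 65 (1983).
8. R. A. DeVore, G. G. Lorentz. *Constructive Approximation.* Springer, 1993.
9. A. Grigor'yan, W. Hansen. Lower estimates for a perturbed Green function. *J. Anal. Math.* 104 (2008).
10. C. M. Judge. Conformally converting cusps to cones. *Conform. Geom. Dyn.* 2 (1998).
11. R. Mazzeo, X. Zhu. Conical metrics on Riemann surfaces, I: the compactified configuration space and regularity. *Geom. Topol.* 24 (2020).
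12. V. H. Nhu. Optimal control of a two-dimensional elliptic equation with exponential nonlinearity and Dirac measure data. arXiv:2505.20852.
13. V. H. Nhu, N. H. Son, P. Q. Sang, T. Duy. Generalized differentiability and second-order necessary optimality conditions for an elliptic optimal control problem with exponential nonlinearity and discrete measures. arXiv:2605.19339.
14. K. Obitsu, S. A. Wolpert. Grafting hyperbolic metrics and Eisenstein series. *Math. Ann.* 341 (2008).
15. E. Otárola. Semilinear optimal control with Dirac measures. *IMA J. Numer. Anal.* 44 (2024).
16. G. Schumacher, S. Trapani. Weil–Petersson geometry for families of hyperbolic conical Riemann surfaces. *Michigan Math. J.* 60 (2011).
17. J. L. Vázquez. On a semilinear equation in $\mathbb R^2$ involving bounded measures. *Proc. Roy. Soc. Edinburgh Sect. A* 95 (1983).
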